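# Unrolled Frank-Wolfe Layers: Gradients Converge on Polytopes without Smoothing and Explode on Euclidean Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

Unrolled Frank-Wolfe iterations give a neural network a constrained optimization layer that needs no projections. It has not been known whether backpropagation through such a layer recovers the derivative of the solution. Existing designs smooth the linear oracle on polytopes, where it is discontinuous, and leave it unchanged on round norm balls. We prove that the need for smoothing is the other way around. On every polytope, the Jacobians of the unsmoothed short-step method converge to the true Jacobian at almost every strictly complementary parameter. When the iterates zigzag, the error is $O(1/k)$, the same order as for the iterates themselves. On the Euclidean ball, the Jacobians grow almost like $2^k$ at almost every point of an open set of parameters, although the iterates converge linearly. Finally, we give an annealing schedule that yields correct gradients on every compact convex semialgebraic set.

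## 1 Introduction & Related Work

An optimization layer outputs the solution $x^*(\theta)$ of a problem whose parameters $\theta$ come from earlier layers. Training requires the Jacobian of this map. One can obtain it from the optimality conditions (Amos & Kolter, 2017; Agrawal et al., 2019) or by differentiating the iterations of a solver.

The DFWLayer of Liu et al. (2023) takes the second route with the method of Frank & Wolfe (1956). For $\ell_p$ constraints with $p>1$ it differentiates the short-step iteration directly. For $p=1$ it replaces the choice of a vertex with an annealed softmax. Its theorem concerns the objective value, and its gradients are assessed only by experiment. Lê-Huu & Alahari (2021) also regularize the oracle, because a vertex has zero derivative almost everywhere. Closest to our first result, Rafiey et al. (2026) backpropagate through the step sizes of the unsmoothed method. They prove almost-everywhere differentiability at each fixed depth, which leaves open what the derivatives approximate.

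The general theory of unrolling does not answer this question. It requires an update map that is smooth or Lipschitz and contracts near the solution (Gilbert, 1992; Bolte et al., 2022; Mehmood & Ochs, 2025). The Frank-Wolfe map on a polytope is discontinuous, and its iterates can converge sublinearly without ever reaching the optimal face.

Known failures of unrolling include transient growth (Scieur et al., 2022) and divergence of the heavy-ball method at an exceptional parameter (Bolte et al., 2022). For Frank-Wolfe on a ball with the target on its boundary, Halbey et al. (2026) observe strong sensitivity to the initial point. Pokutta (2026) quantifies this along slow trajectory segments.

In this paper we determine the limiting behavior of the unrolled Jacobians on polytopes and exhibit their failure on balls. To our knowledge, these are the first convergence and almost-everywhere divergence theorems for derivatives of Frank-Wolfe iterates.

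## 2 Methodology

We consider $x^*(\theta)=\arg\min_{x\in\mathcal C}f(x;\theta)$, where $\mathcal C\subset\mathbb R^n$ is compact and convex and $\theta$ ranges over an open set $\Theta\subset\mathbb R^m$. Gradients and Hessians of $f$ are taken in $x$.

**Assumption 2.1.** The function $f$ is $C^3$ on $\mathbb R^n\times\Theta$, and the initial point $x_0:\Theta\to\mathcal C$ is $C^1$. There is a $C^2$ symmetric matrix function $M$ with $0\prec\nabla^2f(x;\theta)\preceq M(\theta)$ for $x\in\mathcal C$.

Strong convexity makes $x^*$ locally Lipschitz, so $J^*=\partial x^*/\partial\theta$ exists almost everywhere. The *plain layer* iterates

$$
s_k\in\arg\min_{s\in\mathcal C}\langle\nabla f(x_k),s\rangle,\quad
\gamma_k=\min\Big\{1,\frac{\langle\nabla f(x_k),x_k-s_k\rangle}{\|x_k-s_k\|_M^2}\Big\},\quad
x_{k+1}=x_k+\gamma_k(s_k-x_k). \tag{1}
$$

Taking $M=LI$ gives the usual short step. For a quadratic, taking $M=\nabla^2f$ gives exact line search. We write $J_k$ for the Jacobian of $x_k$ returned by automatic differentiation. On a polytope, $s_k$ is a vertex and is treated as a constant, while $\gamma_k$ is differentiated.

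Let $F(\theta)=\arg\min_{s\in\mathcal C}\langle\nabla f(x^*),s\rangle$ be the optimal face. As usual, $\theta$ is *strictly complementary* if $x^*(\theta)$ lies in the relative interior of $F(\theta)$.

**Theorem 2.2 (Polytopes).** *Let $\mathcal C$ be a polytope and let Assumption 2.1 hold. For almost every strictly complementary $\theta$, the plain layer satisfies $J_k\to J^*$. Moreover, unless the iterates eventually lie in $F(\theta)$,*

$$\|x_k-x^*\|\asymp 1/k\qquad\text{and}\qquad\|J_k-J^*\|=O(1/k).$$

The whole derivative is carried by the scalars $\gamma_k$: if they are detached and $x_0$ is constant, then $J_k=0$. For the usual parametrization, strict complementarity need not be assumed.

**Implication 2.3.** *Let $\theta=(\xi,q)$ and $f=f_0(x;\xi)+\langle q,x\rangle$ satisfy Assumption 2.1. On any polytope, the conclusions of Theorem 2.2 hold for almost every $\theta$. They also hold for the constraints $\|w(\xi)\circ x\|_p\le t(\xi)$, with $p\in\{1,\infty\}$ and positive $C^3$ functions $w,t$.*

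On a Euclidean ball the oracle is analytic away from zero, and (1) is the DFWLayer for $p=2$. It fails on the simplest instance.

**Theorem 2.4 (Balls).** *There are absolute constants $a_0<1$ and $C$ with the following property. Let $\mathcal C$ be the Euclidean unit ball in $\mathbb R^n$, $n\ge2$. Let $f=\frac12\|x-\theta\|^2$ and $M=I$, and fix any unit vector $x_0$. For almost every $\theta$ with $a_0<\|\theta\|<1$, every $x_k$ is analytic near $\theta$ and $\|x_k-x^*\|\le2\|\theta\|^k$. However, although $J^*=I$,*

$$\liminf_{k\to\infty}\|J_k\|^{1/k}\ \ge\ 2-C(1-\|\theta\|)^{1/4}\ >\ 1 .$$

To repair the layer we smooth the support function $\sigma(y)=\max_{s\in\mathcal C}\langle y,s\rangle$.

**Assumption 2.5.** There is a convex $C^3$ function $\sigma_1$ such that $|\sigma_1-\sigma|$, $\|\nabla^2\sigma_1\|$ and $\|\nabla^3\sigma_1\|$ are bounded by a constant $\kappa>0$. The functions $f$ and $\sigma_1$ are definable in a common o-minimal expansion of the real field.

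Put $\sigma_\tau(y)=\tau\sigma_1(y/\tau)$ and take $M=LI$. Stage $j=1,2,\dots$ of the *annealed layer* performs $j^22^j$ updates

$$x\leftarrow(1-\gamma)x+\gamma\nabla\sigma_\tau(-\nabla f(x)),\qquad\tau=2^{-j},\quad\gamma=\frac{\tau}{\tau+\kappa L}. \tag{2}$$

The halving of the temperature comes from Liu et al. (2023). Here the stages lengthen and the step size is tied to the temperature.

**Theorem 2.6 (Annealing).** *Let Assumptions 2.1 and 2.5 hold, and let $k$ run through the ends of the stages. The annealed layer is feasible, satisfies $f(x_k)-f(x^*)=O(\log^2k/k)$, and has $J_k\to J^*$ for almost every $\theta$.*

All proofs are in Appendix A.2. Constants in convergence rates may depend on $\theta$.

## 3 Results for Norm Constraints

Table 1 summarizes the results for common constraints and strongly convex quadratic objectives with a variable linear term. We report no experiments.

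**Table 1:** Behavior of $J_k$ as the depth grows.

| Constraint | Plain layer (1) | Annealed layer (2) |
|---|---|---|
| $\ell_1$, $\ell_\infty$, any polytope | converges to $J^*$ a.e. | converges to $J^*$ a.e. |
| $\ell_2$ | can explode a.e. on an open set | converges to $J^*$ a.e. |
| Trace norm | can explode with the constraint active | converges to $J^*$ a.e. |

**Admissible smoothings.** The following choices satisfy the bounds in Assumption 2.5 and are definable in $\mathbb R_{\rm an,exp}$.

- For a polytope with vertices $v_i$, take $\sigma_1(y)=\log\sum_ie^{\langle y,v_i\rangle}$. This gives the softmax oracle.
- For the $\ell_p$ ball with $1<p<\infty$ and dual exponent $p'$, take $\sigma_1(y)=\big(\sum_i(1+y_i^2)^{p'/2}\big)^{1/p'}$.
- For any compact convex semialgebraic set, convolve $\sigma$ with the density proportional to $(1-\|u\|^2)_+^4$. This is a perturbed oracle as in Berthet et al. (2020), with the expectation evaluated exactly. The bounds hold because $\sigma$ is Lipschitz. Parametric integrals of semialgebraic functions are definable in $\mathbb R_{\rm an,exp}$ (Comte et al., 2000).

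**An active constraint.** Project a symmetric $2\times2$ matrix $\theta$ with $\operatorname{tr}\theta>1$ onto the unit trace-norm ball, starting from $uu^\top$ with $\|u\|=1$. The positive semidefinite matrices of trace one form a disk of radius $1/\sqrt2$. For $x$ in this disk, $\theta-x$ has positive trace, so the oracle returns the projector onto its top eigenvector. The iteration is therefore (1) on the disk. By Theorem 2.4, $J_k$ explodes for almost every such symmetric $\theta$ whose traceless part has Frobenius norm in $(a_0/\sqrt2,1/\sqrt2)$.

## 4 Conclusions

Differentiability of the linear oracle is neither necessary nor sufficient for a Frank-Wolfe layer to have correct gradients. On polytopes, the step sizes alone recover the Jacobian of the solution. On the Euclidean ball, the smooth oracle can nearly double perturbations at each step, and a slowly annealed smoothing removes this failure.

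Two questions remain open. We give no rate for $J_k$ when the iterates enter the optimal face. We also do not analyze the original DFWLayer schedule for $p=1$, which combines short steps with stages of constant length.

## A Appendix

### A.1 Algorithm Details

**Forward.** The plain layer runs (1), breaking ties between vertices arbitrarily. If the numerator in (1) vanishes, then $x_k=x^*$. The layer then stops and keeps $x_k$ and $J_k$ unchanged.

**Backward.** The chain rule is applied to the operations that were executed. The branch taken in the minimum is held fixed, as is the selected vertex on a polytope. On the ball and in (2), the oracle is differentiated.

### A.2 Theoretical Results

Notation is local to each subsection. Constants $C$ may change from line to line.

#### A.2.1 Polytopes

We will rescale the error so that its derivative evolves by relaxed projections plus forcing terms. The first lemma restricts the direction of the forcing, and the second bounds its accumulation. A dot denotes a directional derivative in $\theta$.

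**Lemma A.1.** *Let $A$ be a locally Lipschitz matrix function on an open set. At almost every $\theta$, it is differentiable and $\dot A(\ker A)\subset\operatorname{im}A$ in every direction. In particular, $A=0$ implies $\dot A=0$ at such points.*

*Proof.* Almost every $\theta$ is a point of differentiability and a density point of the set where $A$ has the same rank as $A(\theta)$. Given a direction $h$, choose $\theta_j=\theta+t_jh+o(t_j)$ in that set, with $t_j\downarrow0$. Since the rank is constant, every $y\in\ker A(\theta)$ is a limit of vectors $y_j\in\ker A(\theta_j)$. For $p\perp\operatorname{im}A(\theta)$ we have $p^\top(A(\theta_j)-A(\theta))y_j=0$. Divide by $t_j$ and pass to the limit. ∎

**Lemma A.2 (Güntürk & Thao, 2019).** *Take finitely many maps $I-t_iP_i$ of a Euclidean space, where the $P_i$ are orthogonal projections and $t_i\in(0,1]$. There is a constant $C$ such that every sequence obtained by applying these maps in any order satisfies $\sum_j\|p_{j+1}-p_j\|\le C\|p_0\|$.*

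*Proof of Theorem 2.2.* Let $v_i$ be the vertices, and write

$$g=\nabla f(x^*),\quad H=\nabla^2f(x^*),\quad u_i=v_i-x^*,\quad e_k=x_k-x^*,\quad U_S=[u_i]_{i\in S}.$$

Freezing the discrete choices makes $x_k$ a $C^1$ function on an open set, with derivative $J_k$. There are countably many such functions. For all of them, and all $i$ and $S$, apply Lemma A.1 to

$$e_k,\qquad\langle g,e_k\rangle,\qquad\langle g,u_i\rangle,\qquad U_S,\qquad[e_k,U_S].$$

Fix a strictly complementary $\theta$ outside the resulting null sets, and fix a direction. We must estimate $\dot e_k$.

If the method stops, then $e_k=0$ and hence $\dot e_k=0$. Otherwise $f(x_k)$ decreases strictly to $f(x^*)$, by the standard short-step analysis (Braun et al., 2022). Thus $x_k\to x^*$ and no vertex occurs twice as an iterate. So there is $K$ such that $0<\gamma_k<1$ and $s_k\in F$ for all $k\ge K$.

**Step 1: Rescaling.** For $k\ge K$ put

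$$d_k=s_k-x^*,\quad\Lambda_K=1,\quad\Lambda_{k+1}=\frac{\Lambda_k}{1-\gamma_k},\quad\lambda_k=\Lambda_{k+1}-\Lambda_k,\quad z_k=\Lambda_ke_k.$$

Then

$$z_{k+1}=z_k+\lambda_kd_k,\qquad\dot e_k=\dot z_k/\Lambda_k-\dot\Lambda_kz_k/\Lambda_k^2. \tag{3}$$

Let $c=\langle g,e_K\rangle\ge0$. It vanishes exactly when $x_K\in F$. Near $\theta$,

$$c_k:=\Lambda_k\langle g,x_k-s_k\rangle=c+\sum_{j=K}^{k-1}\lambda_j\langle g,d_j\rangle-\Lambda_k\langle g,d_k\rangle .$$

Each $\langle g,d_j\rangle$ vanishes at $\theta$, and so does its derivative by Lemma A.1. Hence, at $\theta$, we have $c_k=\langle g,z_k\rangle=c$ and $\dot c_k=\dot c$. The choice of $s_k$ and convexity give $\langle\nabla f(x_k),x_k-s_k\rangle\ge\langle\nabla f(x_k),e_k\rangle\ge\langle g,e_k\rangle$. Therefore

$$\lambda_k\ge\Lambda_k\gamma_k\ge c/\|x_k-s_k\|_M^2. \tag{4}$$

If $F$ were a single vertex, we would have $c>0$, $z_k=z_K$ and $\Lambda_k\to\infty$. Then (4) would force $\gamma_k\to\infty$. So $\dim F\ge1$, and $x^*$ is not a vertex.

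Define $W_i=\Gamma_i/(1-\Gamma_i)$, where

$$\Gamma_i(e,\eta;x,\theta)=\frac{\eta+\langle\nabla f(x+e;\theta)-\nabla f(x;\theta),\,x+e-v_i\rangle}{\|x+e-v_i\|^2_{M(\theta)}}.$$

The function $W_i$ is $C^2$ near $(0,0;x^*,\theta)$ and vanishes whenever $(e,\eta)=0$. If $s_k=v_i$, then near $\theta$

$$\lambda_k=\Lambda_kW_i(z_k/\Lambda_k,\,c_k/\Lambda_k;\,x^*,\theta).$$

Since $c/\Lambda_k=O(\|e_k\|)$, Taylor's formula gives

$$\lambda_k\|d_k\|_M^2=c-\langle z_k,d_k\rangle_H+O(\|e_k\|\|z_k\|). \tag{5}$$

Differentiating the exact formula gives

$$\dot\lambda_k=\partial_eW_i\,\dot z_k+\partial_\eta W_i\,\dot c+\dot\Lambda_k\big(W_i-\partial_eW_i\,e_k-\partial_\eta W_i\,c/\Lambda_k\big)+\Lambda_k\,\partial_{(x,\theta)}W_i\,(\dot x^*,\dot\theta).$$

The bracket is $O(\|e_k\|^2)$, and $\partial_{(x,\theta)}W_i=O(\|e_k\|)$. Thus

$$\dot\lambda_k=-\frac{\langle\dot z_k,d_k\rangle_H}{\|d_k\|_M^2}+b_k,\qquad|b_k|\le C\big(|\dot c|+\|z_k\|+\|e_k\|\|\dot z_k\|+\|e_k\|^2|\dot\Lambda_k|\big). \tag{6}$$

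By (3),

$$\dot z_{k+1}=R_k\dot z_k+b_kd_k-\lambda_k\dot x^*,\qquad R_kp:=p-\frac{\langle p,d_k\rangle_H}{\|d_k\|_M^2}d_k. \tag{7}$$

There are only finitely many distinct maps $R_k$. Since $H\preceq M$, Lemma A.2 applies to them in the $H$-inner product.

**Step 2: The rescaled error is bounded.** Let $T=\operatorname{span}(F-x^*)$. Split $z_k=y_k+z^\perp$ $H$-orthogonally, with $y_k\in T$. By (3), $z^\perp$ does not depend on $k$. Put $\zeta=c+\|z^\perp\|$, and note that $\zeta=0$ if $c=0$.

By strict complementarity, there is $\delta>0$ such that $\max_{v_i\in F}(-\langle y,u_i\rangle_H)\ge\delta\|y\|_H$ for all $y\in T$. For $v_i\in F$ we have $\Lambda_k\langle\nabla f(x_k),u_i\rangle=\langle y_k,u_i\rangle_H+o(\|z_k\|)$. The choice of $s_k$ therefore gives

$$m_k:=-\langle y_k,d_k\rangle_H\ge\delta\|y_k\|_H-o(\|z_k\|).$$

By (3), (5) and $H\preceq M$,

$$\|y_{k+1}\|_H^2\le\|y_k\|_H^2-\lambda_k\big(m_k-c-o(\|z_k\|)\big).$$

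Let $k$ be large. If $\|y_k\|_H$ is at least a large fixed multiple of $\zeta$, both factors in the last term are at least a fixed positive multiple of $\|y_k\|_H$. Otherwise (5) gives $\|y_{k+1}\|_H\le C\zeta$. So $\|y_{k+1}\|_H\le\max\{\rho\|y_k\|_H,C\zeta\}$ for some $\rho<1$, and

$$\|z_k\|+\lambda_k\le C(\zeta+\rho^k). \tag{8}$$

**Step 3: The case $c>0$.** By (4) and (8), $\lambda_k$ lies between two positive constants. So does $\|z_k\|$, because $\langle g,z_k\rangle=c$. Hence $\Lambda_k\asymp k$ and $\|e_k\|\asymp1/k$.

Over any block of $N$ consecutive steps, $\sum\lambda_jd_j$ is bounded while $\sum\lambda_j\asymp N$. Thus $x^*$ is within $O(1/N)$ of the convex hull of the vertices used in the block. There are finitely many such hulls, so for a fixed large $N$ the hull of every block contains $x^*$.

Let $S$ index the vertices of a block. The convex weights representing $x^*$ lie in $\ker U_S$, and $\dot U_S$ maps them to $-\dot x^*$. By Lemma A.1, *in every block, $\dot x^*$ is a linear combination of the directions $d_j$ used in that block*. The coefficients can be taken uniformly bounded, since there are finitely many sets $S$.

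We now bound (7) by duality. The conclusion is in the spirit of Meshulam's (1996) boundedness theorem for products of affine projections. Fix $k>k_0\ge K$ and an $H$-unit vector $p_k$. For $k_0\le j<k$ set $p_j=R_jp_{j+1}$ and $\Delta_j=\|p_j-p_{j+1}\|_H$. Then

$$\langle\dot z_k,p_k\rangle_H=\langle\dot z_{k_0},p_{k_0}\rangle_H+\sum_{j=k_0}^{k-1}\big(b_j\langle d_j,p_{j+1}\rangle_H-\lambda_j\langle\dot x^*,p_{j+1}\rangle_H\big).$$

Lemma A.2 gives $\sum\Delta_j\le C$, and the definition of $R_j$ gives $|\langle d_j,p_{j+1}\rangle_H|\le C\Delta_j$. Divide the sum into blocks, leaving fewer than $N$ steps over. For $j$ in a block, the italicized statement bounds $|\langle\dot x^*,p_{j+1}\rangle_H|$ by $C$ times the sum of the $\Delta_l$ in that block. Consequently, with $B_k=\max_{k_0\le j<k}|b_j|$,

$$\|\dot z_k\|\le C_0+CB_k,\qquad|\dot\Lambda_k|\le k(C_0+CB_k).$$

The second bound follows by summing the identity in (6). Here $C_0$ may depend on $k_0$, but $C$ does not.

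Substituting into the inequality in (6) gives $|b_k|\le C_0'+CB_k/k_0$. Choose $k_0\ge2C$. By induction, $B_k$ is bounded. Thus $\dot z_k=O(1)$ and $\dot\Lambda_k=O(k)$, and (3) yields $\dot e_k=O(1/k)$.

**Step 4: The case $c=0$.** Now $\dot c=0$ by Lemma A.1, and $\|z_k\|+\lambda_k\le C\rho^k$. Put

$$\varepsilon_k=\dot z_{k+1}-R_k\dot z_k,\qquad Q_k=1+\sum_{j=K}^{k-1}(|b_j|+\|\varepsilon_j\|).$$

Since $R_k$ is nonexpansive, $\|\dot z_k\|\le CQ_k$ and $|\dot\Lambda_k|\le CkQ_k$. Equations (6) and (7) give $Q_{k+1}\le(1+Ck\rho^k)Q_k$. Hence $\sum\|\varepsilon_k\|<\infty$ and $\dot\Lambda_k=O(k)$.

Let $S$ index the vertices used infinitely often, and let $V=\operatorname{im}U_S$. Take $k$ so large that no other vertex is used afterwards. Since $z_j\to0$,

$$\Lambda_ke_k+\sum_{j\ge k}\lambda_jd_j=0.$$

This identity shows that $[e_k,U_S]$ has image $V$, and it exhibits a vector in the kernel. Lemma A.1 gives $\Lambda_k\dot e_k-(\sum_{j\ge k}\lambda_j)\dot x^*\in V$. As $e_k\in V$, we obtain $\operatorname{dist}_H(\dot z_k,V)=O(\rho^k)$.

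By Lemma A.2, $R_l\cdots R_k\dot z_k$ converges as $l\to\infty$. Its limit is fixed by each map used infinitely often, so it is $H$-orthogonal to $V$. It also differs from $\dot z_k$ by an element of $V$. Therefore

$$\limsup_{l\to\infty}\|\dot z_l\|_H\le\operatorname{dist}_H(\dot z_k,V)+\sum_{j\ge k}\|\varepsilon_j\|_H .$$

Letting $k\to\infty$ gives $\dot z_l\to0$, and (3) gives $\dot e_l\to0$. ∎

*Proof of Implication 2.3.* Fix $\xi$. If strict complementarity fails, then $-q=\nabla f_0(x)+\nu$, where $\nu$ is normal to some face $F$ and $x$ lies in a proper face of $F$. These pairs $(x,\nu)$ lie in finitely many affine spaces of dimension less than $n$. Their images under a $C^1$ map are null, and Fubini's theorem gives the first claim.

For the weighted constraints, substitute $x=A\tilde x$ with $A=\operatorname{diag}(t/w)$. This gives (1) on a fixed polytope, with metric $A^\top MA$ and linear term $Aq$, so the same argument applies. Finally, $\dot e_k=\dot A\tilde e_k+A\dot{\tilde e}_k$. ∎

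#### A.2.2 The Euclidean Ball

The Jacobian is bounded below by the length of the residual times the sensitivity of its direction. We show that, on average, the sensitivity nearly doubles at each step while the length barely shrinks.

Write $\theta=a(\cos\alpha\,x_0+\sin\alpha\,\nu)$, where $0<a<1$, $\alpha\in(0,\pi)$ and $\nu\perp x_0$ is a unit vector. Fix $a$ and $\nu$, and let a dot denote $d/d\alpha$. The iterates stay in the plane of $x_0$ and $\nu$, and we use polar coordinates about the target, as in Halbey et al. (2026).

Put $\mathbf e(\phi)=(\cos\phi,\sin\phi)$. Choose the orthonormal frame in which $\theta=(a,0)$ and $x_0=\mathbf e(\alpha)$, and write $\theta-x_k=r_k\mathbf e(\phi_k)$. In the original frame this residual has polar angle $\alpha-\phi_k$, so

$$\|J_k-I\|\ge r_k|\dot\phi_k-1|. \tag{9}$$

The oracle returns $s_k=\mathbf e(\phi_k)$. The step is never clipped, because

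$$\langle s_k-\theta,s_k-x_k\rangle=\|s_k-\theta\|^2+r_k(1-a\cos\phi_k)>0.$$

Thus $x_{k+1}$ is the foot of the perpendicular from $\theta$ to the line through $x_k$ and $s_k$. It equals $\theta$ only if $\sin\phi_k=0$. Otherwise $x_k$, $s_k$ and $x_{k+1}$ have the same inner product with $\mathbf e(\phi_{k+1})$, which gives

$$q_{k+1}:=\cos(\phi_k-\phi_{k+1})=a\cos\phi_{k+1}-r_{k+1}=\frac{r_{k+1}}{r_k}=\frac{a\cos\phi_{k+1}}{1+r_k}. \tag{10}$$

In particular, $r_k\le2a^k$, and we may take $|\phi_k|<\pi/2$ for $k\ge1$. Expanding the first cosine yields

$$\tan\phi_{k+1}=\tan\frac{\phi_k}2-\frac{1-a/(1+r_k)}{\sin\phi_k}. \tag{11}$$

Note that $\sin\phi_0\ne0$. Let $\mathcal P_k$ be the set of connected components of $\{\alpha:\phi_1,\dots,\phi_{k-1}\ne0\}$. Define

$$\beta=\sqrt{1-a^2},\qquad h(\phi)=1-a\cos\phi,\qquad\psi(\phi)=\int_0^\phi\frac{\beta\,dt}{h(t)},\qquad\psi_k=\psi(\phi_k).$$

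Then $|\psi_k|<\pi$ for $k\ge1$. In the rest of this subsection, constants are absolute unless they carry the subscript $a$.

**Lemma A.3.** *On each interval of $\mathcal P_k$ we have $\dot\phi_k>0$. There is $\rho_a<1$ such that, uniformly in $\alpha$ and $k\ge2$,*

$$\log(\dot\psi_k/\dot\psi_{k-1})=\log(1+a\cos\phi_k)+O_a(\rho_a^k).$$

*Proof.* Let $\omega_k=\phi_{k-1}-\phi_k$. The line through $x_{k-1}$ and $s_{k-1}$ meets the unit circle at the angles $\phi_k\pm\omega_k$. We follow their velocities $p_k^\pm=\dot\phi_k\pm\dot\omega_k$. For $k=1$ the two points are $s_0$ and $x_0$, so $p_1^+=(1-a\cos\alpha)/r_0^2>0$ and $p_1^-=1$.

Dropping the index $k$, put $A=a\sin\phi$, $B=\sin\omega$ and $D=(1-q)^2+A^2$. In the frame $\mathbf e(\phi),\mathbf e(\phi+\pi/2)$, the vector $s_k-x_k$ has coordinates $(1-q,A)$. It is perpendicular to $\mathbf e(\phi_{k+1})$. Since $\dot A=(q+r)\dot\phi$ and $\dot q=-B\dot\omega$, we obtain

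$$B_{k+1}^2=\frac{(1-q)^2}D,\qquad\dot\phi_{k+1}=\dot\phi+\frac{(1-q)(q+r)\dot\phi-AB\dot\omega}D .$$

Using $p_{k+1}^+=\dot\phi$, $p_{k+1}^-=2\dot\phi_{k+1}-\dot\phi$ and $B^2=1-q^2$, this becomes

$$p_{k+1}=T_kp_k,\qquad T_k=\frac1{2D}\begin{pmatrix}D&D\\(B-A)^2+2(1-q)r&(B+A)^2+2(1-q)r\end{pmatrix}.$$

By (10), $B^2-A^2=\beta^2+2qr+r^2\ge\beta^2$ and $1-q\ge1-a$. So all entries of $T_k$ lie between positive constants depending only on $a$. In particular, $\dot\phi_k>0$.

Next put $h_k^\pm=h(\phi\pm\omega)=B(B\pm A)-qr$. These numbers lie in $[1-a,2]$, and their product is $\beta^2B^2+O(r)$. Apply the product formula at index $k+1$, where $h_{k+1}^+=h(\phi)=1-q-r$. This gives $h_{k+1}^-=\beta^2(1-q)/D+O_a(r)$. Direct multiplication now shows that

$$T_k\begin{pmatrix}h_k^+\\h_k^-\end{pmatrix}=B^2\begin{pmatrix}1\\\beta^2/D\end{pmatrix}+O_a(r)=(1+q)\begin{pmatrix}h_{k+1}^+\\h_{k+1}^-\end{pmatrix}+O_a(r).$$

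Set $\xi_k^\pm=p_k^\pm\big/\big(h_k^\pm\prod_{j=1}^{k-1}(1+q_j)\big)$. The vector $\xi_k$ evolves by matrices with entries at least $c_a>0$ and row sums $1+O_a(a^k)$. Its entries therefore stay between positive constants depending on $a$, and

$$|\xi_{k+1}^+-\xi_{k+1}^-|\le(1-c_a)|\xi_k^+-\xi_k^-|+O_a(a^k).$$

Hence $\log(\xi_{k+1}^+/\xi_k^+)=O_a(\rho_a^k)$. The lemma follows from $\dot\psi_k=\beta\xi_{k+1}^+\prod_{j=1}^k(1+q_j)$ and (10). ∎

Each $\phi_k$ thus has finitely many zeros. For all but countably many $\alpha$, the method never stops and every iterate is analytic near $\theta$.

By (10), the residual shrinks sharply when $\cos\phi_k$ is small. The next lemma shows that these steps have little effect on average. Its proof uses a growth lemma, a standard device in hyperbolic dynamics (Chernov, 1999).

**Lemma A.4.** *Let $X_k=-\log\cos\phi_k$. If $\beta$ is sufficiently small, then for almost every $\alpha$,*

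$$\limsup_{N\to\infty}\frac1N\sum_{k=1}^NX_k\le C\sqrt\beta .$$

*Proof.* Choose $K=K(a)\ge2$ such that $1+2a^K\le1/a$ and the error bounds in Lemma A.3 sum to at most $1$ beyond $K$. All indices below are at least $K$.

Fix an interval of $\mathcal P_K$ and equip it with the probability measure proportional to $d\psi_K$, which is equivalent to Lebesgue measure. The partitions $\mathcal P_k$ form a filtration. On $I\in\mathcal P_k$ put $\ell_k=|\psi_k(I)|$.

**Expansion.** The numerator of the last fraction in (11) lies in $[1-a,\beta^2]$. If $|\phi_k|\ge4\beta$, that fraction has absolute value at most $|\phi_k|/10$. Hence

$$|\phi_k|\ge4\beta\quad\Longrightarrow\quad\tfrac13\le\phi_{k+1}/\phi_k\le\tfrac12. \tag{12}$$

Let $N_0=\lfloor\log_3(1/(4\sqrt\beta))\rfloor$, and consider $N_0$ consecutive indices. Once some $|\phi_j|$ reaches $\sqrt\beta$, (12) applies to all remaining indices. The sum of $\phi_j^2$ over this window is therefore at most $N_0\beta+\frac43(\pi/2)^2\le5$. Over any $N$ consecutive indices,

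$$\sum\phi_j^2\le5(1+N/N_0). \tag{13}$$

Since $\log\frac2{1+a\cos\phi}\le1-a+\phi^2/2$, Lemma A.3 and (13) give, for small $\beta$,

$$\dot\psi_k\ge c\,(3/2)^{k-j}\dot\psi_j\qquad(k\ge j). \tag{14}$$

In particular, $\psi_j$ varies by at most $C(2/3)^{k-j}$ on an interval of $\mathcal P_k$.

**Distortion.** Take $\alpha,\alpha'\in I\in\mathcal P_k$. By Lemma A.3, the values of $\log(\dot\psi_k/\dot\psi_K)$ at these points differ by at most

$$2+\sum_{K<j\le k}|\cos\phi_j(\alpha)-\cos\phi_j(\alpha')|.$$

Since $d\phi/d\psi\le1/\beta$, the terms with $k-j\ge\log_{3/2}(1/\beta)$ have a bounded sum. There are $O(N_0)$ other terms. Each is at most $\phi_j(\alpha)^2+\phi_j(\alpha')^2$, so (13) bounds their sum as well. Consequently,

$$\text{given }\mathcal P_k,\text{ the density of }\psi_k\text{ is at most }C/\ell_k. \tag{15}$$

**Growth.** Fix an integer $m$ and assume $4\beta\le3^{-m}$. Consider the intervals $I'\in\mathcal P_{k+m}$ inside $I\in\mathcal P_k$.

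If $I'$ is not outermost, its endpoints are zeros of $\phi_j$ and $\phi_{j'}$ for some $k\le j<j'<k+m$. The two times differ because $\phi_j$ is strictly increasing. Near the zero of $\phi_j$, equation (11) gives $|\phi_{j+1}|\to\pi/2$, and (12) then gives $|\phi_{j'}|\ge3^{-m}\ge\beta$. Thus $|\psi_{j'}(I')|\ge\psi(\beta)\ge2/3$. By (14), $\ell_{k+m}$ is bounded below on $I'$ by an absolute positive constant.

If $I'$ is one of the at most two outermost intervals, (14) and (15) give $\mathbb P(I'\mid I)\le C(2/3)^m\ell_{k+m}/\ell_k$. Choosing $m$ to be a large absolute constant, we obtain

$$\mathbb E[\ell_{k+m}^{-1}\mid\mathcal P_k]\le\tfrac12\ell_k^{-1}+C.$$

Therefore $Y_k=\ell_k^{-1/2}$ is bounded in $L^2$, and $\mathbb E[Y_{k+m}\mid\mathcal P_k]\le Y_k/\sqrt2+C$. Apply the strong law for martingale differences on each residue class modulo $m$. Almost surely,

$$\sum_{k\le N}Y_{k+m}\le2^{-1/2}\sum_{k\le N}Y_k+CN+o(N),\qquad\text{so}\qquad\limsup_{N\to\infty}\frac1N\sum_{k\le N}Y_k\le C. \tag{16}$$

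**Averaging.** We have

$$\int_{-\pi/2}^{\pi/2}(\log\cos\phi)^2\,d\psi(\phi)\le\beta\int_{-\pi/2}^{\pi/2}\frac{(\log\cos\phi)^2}{1-\cos\phi}\,d\phi\le C\beta .$$

By (15), $X_k$ is bounded in $L^2$ and $\mathbb E[X_k\mid\mathcal P_k]\le C\sqrt\beta\,Y_k$. It remains to control $Z_k=X_k-\mathbb E[X_k\mid\mathcal P_k]$. For $j<k$,

$$\mathbb E[Z_jZ_k]=\mathbb E\big[(X_j-\mathbb E[X_j\mid\mathcal P_k])Z_k\big].$$

The truncation $\min\{X_j,t\}$ is a $C_ae^t$-Lipschitz function of $\psi_j$. Moreover, (15) and the $L^2$ bound on $Y_j$ give $\|(X_j-t)_+\|_2\le C_ae^{-t/2}$. By (14),

$$\|X_j-\mathbb E[X_j\mid\mathcal P_k]\|_2\le C_a\big(e^t(2/3)^{k-j}+e^{-t/2}\big).$$

With $t=(k-j)/5$, this decays exponentially in $k-j$. Hence $\mathbb E(\sum_{k\le N}Z_k)^2=O_a(N)$. Chebyshev's inequality and the Borel–Cantelli lemma give $N^{-1}\sum_{k\le N}Z_k\to0$ almost surely along the perfect squares. Together with (16), this proves the claim along the squares. It extends to all $N$ because $X_k\ge0$. ∎

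*Proof of Theorem 2.4.* We have $\sum r_k<\infty$, and $d\psi/d\phi$ lies between positive constants depending on $a$. For fixed $a$ and $\alpha$, equation (10) and Lemma A.3 therefore give

$$\log(r_k\dot\phi_k)=\sum_{j=1}^k\log\big[a\cos\phi_j\,(1+a\cos\phi_j)\big]+O(1)\ge k\log(2a^2)-2\sum_{j=1}^kX_j-O(1).$$

By (9) and Lemma A.4, for almost every $\alpha$,

$$\liminf_{k\to\infty}\|J_k\|^{1/k}\ge2a^2e^{-C\sqrt\beta}\ge2-C'(1-a)^{1/4}>1,$$

provided $a$ is close enough to $1$. This holds for every such $a$ and every $\nu$. Fubini's theorem in polar coordinates completes the proof. ∎

#### A.2.3 Annealing

*Proof of Theorem 2.6.* Fix $\theta$. Constants below do not depend on the stage.

**The iterates in one stage.** The convex conjugate $R=\sigma_\tau^*$ has domain $\mathcal C$, satisfies $|R|\le\kappa\tau$ there, and is $(\tau/\kappa)$-strongly convex. In particular, $\nabla\sigma_\tau$ takes values in $\mathcal C$, so the iterates are feasible.

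Update (2) is a generalized conditional gradient step (Bach, 2015) for $G=f+R$. Let $x^\tau$ minimize $G$, and put $s=\nabla\sigma_\tau(-\nabla f(x))$. Since $s$ minimizes $\langle\nabla f(x),\cdot\rangle+R$,

$$\Delta:=\langle\nabla f(x),x-s\rangle+R(x)-R(s)\ge G(x)-G(x^\tau).$$

Smoothness of $f$, strong convexity of $R$ and the choice of $\gamma$ give

$$G(x+\gamma(s-x))\le G(x)-\gamma\Delta+\frac\gamma2\Big(\gamma L-\frac{(1-\gamma)\tau}\kappa\Big)\|s-x\|^2=G(x)-\gamma\Delta .$$

Index the iterates of stage $j$ by $i=0,\dots,N$, where $N=j^22^j$. Then

$$G(x_i)-G(x^\tau)\le C(1-\gamma)^i,\qquad\|x_i-x^\tau\|\le C(1-\gamma)^{i/2}.$$

Since $\gamma N\ge cj^2$, we get $f(x_N)-f(x^*)=O(2^{-j})$. The total number of steps is $k\asymp j^22^j$, which proves the stated objective rate.

The map $x\mapsto s-x$ is bounded, is $(C/\tau)$-Lipschitz, and vanishes at $x^\tau$. Hence

$$\sum_i\|x_{i+1}-x_i\|\le C\gamma\sum_i\min\{1,\tau^{-1}(1-\gamma)^{i/2}\}\le Cj. \tag{17}$$

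**The Jacobians in one stage.** Write $H=\nabla^2f$, $B=\partial_\theta\nabla f$ and $\Sigma=\nabla^2\sigma_\tau(-\nabla f)$. The implicit function theorem shows that $x^\tau$ is $C^1$ in $\theta$, with Jacobian $J^\tau=-(I+\Sigma H)^{-1}\Sigma B$ evaluated at $x^\tau$. This is bounded uniformly in $\tau$, since $0\preceq(I+\Sigma H)^{-1}\Sigma\preceq H^{-1}$.

For $E_i=J_i-J^\tau$, differentiation of (2) gives

$$E_{i+1}=A_iE_i+O(\gamma\tau^{-2}\|x_i-x^\tau\|),\qquad A_i=(1-\gamma)I-\gamma\Sigma(x_i)H(x_i).$$

The matrix $A_i$ is self-adjoint in the $H(x_i)$-inner product, with spectrum in $[0,1-\gamma]$. Passing to the $H(x_{i+1})$-norm costs a factor of at most $e^{C\|x_{i+1}-x_i\|}$. By (17), any product of $l$ consecutive matrices $A_i$ has norm at most $e^{Cj}(1-\gamma)^l$. Therefore

$$\|E_N\|\le e^{Cj}(1-\gamma)^{N/2}(1+\|E_0\|)\le e^{Cj-cj^2}(1+\|E_0\|).$$

The initial error of a stage is at most the final error of the previous stage plus a constant. So the final errors tend to zero.

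**Removing the smoothing.** We have $x^\tau\to x^*$, because $f(x^\tau)-f(x^*)\le2\kappa\tau$. It remains to show that $J^\tau\to J^*$ almost everywhere. This is a known property of definable families (see Schechtman, 2024), and we include the short argument.

Let $g_\tau(\theta)$ be a coordinate of $x^\tau-x^*$, and let $\partial$ be a partial derivative. Wherever $x^*$ is differentiable, $\partial g_\tau$ has a limit as $\tau\downarrow0$, by the monotonicity theorem (van den Dries, 1998). Suppose this limit is positive on a set of positive measure. Then, for some $\delta>0$, the definable set

$$\{\theta:\partial g_\tau(\theta)\ge\delta\text{ for all }0<\tau<\delta\}$$

has positive measure, and so it contains a ball. Integrating along a coordinate segment in this ball contradicts $g_\tau\to0$. A negative limit is excluded in the same way. ∎
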